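# On the worst-case risk of the lasso and other norm penalties under eigenvalue decay

Claude

*Autonomous unpublished manuscript*

**Abstract** Balasubramanian, Burman and Paul showed that ridge regression with $p$ standardized predictors and i.i.d. coefficients estimates the mean vector with mean square error (MSE) of order $p^{1/\alpha}$ if the eigenvalues of $X^TX$ decay like $j^{-\alpha}$, $\alpha>1$. The eigenvectors play no role. We determine how far this guarantee extends to other penalties, assuming normal errors, $p\le n$, a signal-to-noise ratio of order one and a moment bound on the coefficients. Over standardized designs with the same eigenvalues, the largest MSE of the optimally tuned lasso has exact order $p^{(2\alpha-1)/(\alpha^2+\alpha-1)}$. We also find the exact order for every $\ell_q$ penalty with $1\le q<\infty$, $q\ne2$, and it always exceeds $p^{1/\alpha}$. For $\alpha=1$ and for exponential decay, the largest MSE of the lasso is asymptotically twice that of ridge. For arbitrary eigenvalues and unit error variance, it is at most a constant times $p^{1/3}L^{2/3}$, where $L$ is the MSE of ridge, and this bound is sharp. The lower bounds allow the tuning parameter to depend on the data and on the true mean.

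**Keywords** Bridge regression · Eigenvalue decay · Lasso · Lower bounds · Multicollinearity · Ridge regression

## 1 Introduction

Consider the linear model $Y=X\beta+\varepsilon$, with an $n\times p$ design matrix $X$ and errors of variance $\sigma^2$. The aim is to estimate $X\beta$. Suppose that the predictors are standardized, so that $D=n^{-1}X^TX$ is a correlation matrix, and that the coefficients are i.i.d. with mean zero and variance $\sigma_\beta^2$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $D$, and put $\omega^2=n\sigma_\beta^2/\sigma^2$. With the best choice of its penalty parameter, ridge regression has MSE

$$L=\sigma^2\sum_{j=1}^p\frac{\omega^2\lambda_j}{1+\omega^2\lambda_j}.\tag{1}$$

Balasubramanian, Burman and Paul [1] found the order of this risk when $\omega$ is of order one. If $\lambda_j$ is proportional to $j^{-\alpha}$, the order is $p$, $p\log\log p/\log p$ or $p^{1/\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Under exponential decay it is $\log p$. Thus the eigenvalues alone certify a large gain over least squares.

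It is natural to try to strengthen these results so that they cover other penalties. For a norm $\Omega$ on $\mathbb R^p$, let

$$\hat\beta(t)\in\arg\min_b\Big\{\tfrac12\|Y-Xb\|^2+t\,\Omega(b)\Big\},\qquad t\ge0.\tag{2}$$

The choice $\Omega=\|\cdot\|_1$ gives the lasso [18]. The choice $\Omega=\|\cdot\|_q$ gives, as $t$ varies, the fits of bridge regression [7], and $q=2$ is ridge. We show that the rate $p^{1/\alpha}$ extends to no other $q\in[1,\infty)$, and we find the rate that replaces it.

### 1.1 Related works

Correlation among predictors is known to help the lasso in prediction. Upper bounds that reflect this were proved by van de Geer and Lederer [19] and by Dalalyan, Hebiri and Lederer [5]. They are expressed through the $\ell_1$ norm or the support of a coefficient vector.

Designs on which the lasso is suboptimal for every tuning parameter were constructed in [5], by Zhang, Wainwright and Jordan [20], who treat a wide class of separable penalties, and by Pathak and Ma [11], who study estimation of $\beta$. In these examples $\beta$ is sparse and is chosen together with the design. We borrow two ideas from this literature. One is the use of pairs of nearly equal columns [20]. The other is to treat small and large tuning parameters separately, which Bellec [2] formulates as a noise barrier and a large signal bias. Kelner, Koehler, Meka and Rohatgi [9] showed that rescaling the predictors can repair the lasso in sparse regression with latent factors.

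Limits on convex penalties with random coefficients were obtained by Celentano and Montanari [4] for i.i.d. normal designs, and by Tan, Yang and Rush [17] for right-rotationally invariant designs. There the eigenvectors are uniformly distributed and the eigenvalues have a limiting distribution.

### 1.2 Our contributions

We keep the dense random coefficients of [1], prescribe all the eigenvalues of $D$ together with its unit diagonal, and let only the eigenvectors vary. For this problem we prove matching upper and lower bounds. To our knowledge these are the first such bounds for a penalty other than ridge. They give the exact exponent for $\alpha>1$ and, when $1\le q<2$, the exact constant for $\alpha=1$ and for exponential decay.

We also obtain a sharp comparison with ridge for arbitrary eigenvalues, and a lower bound for symmetric norms in general. Finally, a rescaling of the predictors brings the lasso within a factor of order $\sqrt{\log p}$ of ridge. The polynomial loss of the lasso is therefore a cost of the usual standardization.

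## 2 Main results

**Notation** We use $a_p\approx b_p$ if $a_p/b_p\to1$, and $a_p\sim b_p$ if the ratio stays between two positive constants. The Euclidean norm is $\|\cdot\|$, and $\Omega^*$ is the norm dual to $\Omega$. Throughout, $1\le q<\infty$, $q\neq2$, and

$$\kappa=|1-2/q|\in(0,1].$$

Positive constants $c,C$ may change from line to line. They depend only on $q$ and on the quantities $K,\alpha,g$ in those conditions below that are in force.

### 2.1 Assumptions

The design is nonrandom until Section 3. Fix $K\ge1$.

- **Condition 1.** The $\beta_j$ are i.i.d. with mean zero and variance $\sigma_\beta^2$, they are independent of $(X,\varepsilon)$, and $E|\beta_1/\sigma_\beta|^4\le K$. For an $\ell_q$ penalty with $q>4$, also $E|\beta_1/\sigma_\beta|^q\le K$.
- **Condition 2.** $p\le n$, and $\varepsilon$ is $N_n(0,\sigma^2I)$ and independent of $X$.
- **Condition 3.** $D_{ii}=1$ for all $i$.
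- **Condition 4.** $K^{-1}\le\omega\le K$.
- **Condition 5.** $\lambda_j=\gamma_p\,g(j)\,j^{-\alpha}$.
- **Condition 5a.** $\lambda_j=\gamma_p\,g(j)\,e^{-\alpha j}$.

In the last two conditions $\alpha>0$ is fixed, $g$ is a fixed positive sequence that tends to 1 and makes $\lambda_j$ nonincreasing, and $\gamma_p$ is determined by $\sum\lambda_j=p$. Condition 4 holds in the setting of [1], where $p/n$ has a positive limit and the explained proportion of variance stays away from 0 and 1.

Write $R(t)=\|X\hat\beta(t)-X\beta\|^2$, and define

$$L_\Omega^+=\inf_{t\ge0}E\,R(t),\qquad L_\Omega^-=E\inf_{t\ge0}R(t).$$

For $\Omega=\|\cdot\|_q$ we write $L_q^\pm$. Both quantities depend on $X$ only through $X^TX$, and $L^-_\Omega\le L^+_\Omega$. Our upper bounds concern $L^+_\Omega$, so they hold with a nonrandom $t$. Our lower bounds concern $L^-_\Omega$, so they apply to every rule for choosing $t$, including cross-validation.

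### 2.2 A bias-variance bound

The following inequality takes the place of the exact decomposition that is available for ridge. Put

$$\Delta(t)=\min\{\|\varepsilon-r\|^2:\ \Omega^*(X^Tr)\le t/2\}.$$

**Lemma 1** *For every design, every norm $\Omega$, every $t>0$ and every $b\in\mathbb R^p$,*

$$R(t)+t\,\Omega(\hat\beta(t))\le\Delta(t)+\|X(b-\beta)\|^2+3t\,\Omega(b).$$

Here $\Delta(t)$ acts as the variance, and the other two terms on the right act as the squared bias. Both now depend on the eigenvectors. For the lasso, an eigenvector carried by two predictors is cheap to fit, and a large $t$ is needed to keep noise out of that direction. An eigenvector spread over many predictors is expensive, and a small $t$ is needed to retain its signal. Our examples contain both kinds. For $q>2$ the two kinds exchange roles.

### 2.3 Decay of eigenvalues of $D$

Let $\mathcal D_p$ be the set of all $p\times p$ correlation matrices with the eigenvalues specified by Condition 5 or 5a. The ridge risk $L$ is constant on $\mathcal D_p$.

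**Theorem 1** (Algebraic decay, $\alpha>1$) *Under Conditions 1–5 with $\alpha>1$, as $p\to\infty$,*

$$\sup_{\mathcal D_p}L_q^-\ \sim\ \sup_{\mathcal D_p}L_q^+\ \sim\ \sigma^2p^{\rho},\qquad\rho=\frac{\alpha+\kappa(\alpha-1)}{\alpha^2+\kappa(\alpha-1)}.$$

The excess over the ridge exponent is

$$\rho-\frac1\alpha=\frac{\kappa(\alpha-1)^2}{\alpha\{\alpha^2+\kappa(\alpha-1)\}}>0.$$

For example, the worst-case rate of the lasso is $p^{3/5}$ at $\alpha=2$ and $p^{5/11}$ at $\alpha=3$, against $p^{1/2}$ and $p^{1/3}$ for ridge. The excess vanishes as $\alpha\to1$ and as $\alpha\to\infty$. For $q<2$, the same constant factor is left at both ends.

**Theorem 2** ($\alpha=1$ and exponential decay) *Let $1\le q<2$. Assume Conditions 1–4, and either Condition 5 with $\alpha=1$ or Condition 5a. Then, as $p\to\infty$,*

$$\sup_{\mathcal D_p}L_q^-\ \approx\ \sup_{\mathcal D_p}L_q^+\ \approx\ \frac2q\,L.$$

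We do not determine the corresponding constants for $q>2$.

### 2.4 Arbitrary eigenvalues

**Theorem 3** *Assume Conditions 1, 2 and 4, and let $\theta=\kappa/(2+\kappa)$.*

*(a) For every correlation matrix $D$,*

$$L_q^+\le C\,L^{1-\theta}(\sigma^2p)^{\theta}.$$

*(b) There is a constant $C_0$ such that, for each integer $k$ with $C_0\le k\le p/C_0$, some correlation matrix has $L\sim\sigma^2k$ and $L_q^-\ge c\,L^{1-\theta}(\sigma^2p)^\theta$.*

For the lasso $\theta=1/3$, so its largest possible risk ratio to ridge is of order $p^{1/3}$. Part (a) also shows that $L_q^+/L$ is bounded under Condition 5 with $\alpha<1$, since then $L\sim\sigma^2p$.

Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\mathbf 1_s$ be a vector with $s$ ones and $p-s$ zeros, and put

$$\psi(s)=\frac{\Omega(\mathbf 1_s)}{\sqrt s},\qquad\Gamma=\frac{\max_{1\le s\le p}\psi(s)}{\min_{1\le s\le p}\psi(s)}.$$

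Thus $\Gamma$ measures the departure of $\Omega$ from the Euclidean norm.

**Theorem 4** *Assume Conditions 1, 2 and 4. There are constants $c,C_0$, depending only on $K$, such that for every symmetric norm with $\Gamma\ge C_0$, some correlation matrix has $L_\Omega^-\ge c\,\Gamma^{2/3}L$.*

The exponent $2/3$ cannot be raised, by Theorem 3(a) and the fact that $\Gamma=\sqrt p$ for the lasso. For SLOPE [3] with weights $\sqrt{\log(2p/j)}$, the theorem gives a ratio of at least $c(p/\log p)^{1/3}$.

A norm adapted to the design can do much better. In the next result, each predictor is weighted essentially by the standard deviation that remains after the leading principal components are removed.

**Theorem 5** *Assume Conditions 1–4. Let $P$ be the projector onto the eigenvectors of $D$ with $\omega^2\lambda_j\ge1$. Let $\Omega(b)=\sum_if_i|b_i|$, where $f_i=\{[D(I-P)]_{ii}+1/p\}^{1/2}$. Then*

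$$L_\Omega^+\le C\,L\sqrt{\log(e\sigma^2p/L)}.$$

## 3 Random design case

Now let $X=ZD_0^{1/2}$, where $Z$ is an $n\times p$ matrix with independent standard normal entries. Conditions 3 and 5 are imposed on $D_0$, and the expectations in $L_q^\pm$ include $X$. The sample eigenvectors no longer have the exact form used in our construction, but the rate is unchanged.

**Theorem 6** *Assume Conditions 1–5 with $\alpha>1$, and let $p/n\le\bar r$ for a fixed $\bar r<1$. Then the conclusion of Theorem 1 holds with the suprema taken over $D_0\in\mathcal D_p$. The constants may also depend on $\bar r$.*

## 4 Proofs

Replace $(X,\beta,Y)$ by $(X/\sqrt n,\sqrt n\beta/\sigma,Y/\sigma)$. This rescales $t$ and divides every loss by $\sigma^2$. From now on, $\sigma=1$, $X^TX=D$ and $\operatorname{Var}(\beta_j)=\omega^2$. Since $\lambda_1\ge1$, we have $c\le L\le p$.

Let $u_j$ be orthonormal eigenvectors of $D$, and put

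$$P_k=\sum_{j\le k}u_ju_j^T,\qquad T_k=\sum_{j>k}\lambda_j.$$

Let $q'$ be the exponent conjugate to $q$, and let $\eta=1/q-1/2$. Then $\kappa=2|\eta|$, and $\psi(s)=s^\eta$ for the $\ell_q$ norm. Given an integer $m$, we treat the two ranges of $q$ together by setting

$$(M,N)=\begin{cases}(m,p),&q<2,\\ (p,m),&q>2,\end{cases}\qquad\text{so that}\quad(N/M)^\eta=(p/m)^{\kappa/2}.\tag{3}$$

The residual $r(t)=Y-X\hat\beta(t)$ satisfies the optimality conditions

$$\Omega^*(X^Tr(t))\le t,\qquad r(t)^TX\hat\beta(t)=t\,\Omega(\hat\beta(t)),\tag{4}$$

and $R(t)=\|\varepsilon-r(t)\|^2$. Comparing the objectives (2) at two values of $t$ shows that $\Omega(\hat\beta(t))$ is nonincreasing. Taking for $r$ the component of $\varepsilon$ orthogonal to the columns of $X$ gives

$$E\Delta(t)\le\operatorname{rank}X.\tag{5}$$

### 4.1 Auxiliary technical results

We use two published facts about a standard normal vector $\varepsilon$.

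- **(G1)** If $\mathcal A,\mathcal B$ are closed convex sets, symmetric about the origin, then $\Pr(\varepsilon\in\mathcal A\cap\mathcal B)\ge\Pr(\varepsilon\in\mathcal A)\Pr(\varepsilon\in\mathcal B)$ [13]. We need only the case in which $\mathcal B$ is a slab, which goes back to Khatri and to Šidák [15].
- **(G2)** For a closed set $\mathcal A$, $E\operatorname{dist}(\varepsilon,\mathcal A)^2\le2\log\{1/\Pr(\varepsilon\in\mathcal A)\}$. This is Talagrand's transportation inequality [16], applied to the law of $\varepsilon$ conditioned on $\mathcal A$.

Combining (G1) with a distance bound of this kind is a familiar device in discrepancy theory; see [12].

The first two lemmas control the right side of Lemma 1. Let $\Pi_m$ be the projector onto the column space of $XP_m$, and let $X_m=(I-\Pi_m)X$. For a nonrandom design, $X_m=X(I-P_m)$ and $\|X_m\|_F^2=T_m$.

**Lemma 2** *Let $t>0$.*

*(a) For any norm, if $\Omega^*(X_m^Tr)\le t/2$ for all $r$ in a closed set $\mathcal A$, then $E\Delta(t)\le m+2\log\{1/\Pr(\varepsilon\in\mathcal A)\}$.*

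*(b) For the $\ell_q$ norm, if $m\ge1$ and $t\ge3\sqrt{T_m}\,M^{-\eta}$ with $M$ as in (3), then $E\Delta(t)\le5m$.*

*(c) For the $\ell_q$ norm with $q<2$, if $t\ge3\sqrt{T_m}$, then $E\Delta(t)\le m+2$.*

**Lemma 3** *We have $E\|X(P_k\beta-\beta)\|^2=\omega^2T_k$. If $\lambda_k>0$, then*

$$E\|P_k\beta\|_q\le\begin{cases}C\sqrt k\,p^\eta,&q<2,\\ Ck^{1/q}\lambda_k^\eta=C\sqrt k\,(k\lambda_k)^\eta,&q>2.\end{cases}$$

The next lemma lets us prescribe how widely selected eigenvectors are spread, while keeping the eigenvalues and the diagonal exactly.

**Lemma 4** *Let $\lambda_1,\dots,\lambda_p\ge0$ have sum $p$, and let at most $p/8$ of them exceed $1/2$. Let $J\subset\{1,\dots,p\}$, and let $s_j$, $j\in J$, be positive even integers with $s_j\ge4\lambda_j$ and $\sum_{J}s_j\le p$. Then there is a correlation matrix with these eigenvalues whose eigenvectors $u_j$, $j\in J$, have disjoint supports of sizes $s_j$ and nonzero entries $\pm s_j^{-1/2}$.*

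For such a matrix, let $S,V\subset J$ be nonempty sets on which $\lambda_j>0$. Choose weights $0<w_j\le\lambda_j$ for $j\in S$, with sum $W$. Let $a_S$ and $a_V$ be the smallest numbers such that, for all $b,z\in\mathbb R^p$,

$$\sum_{j\in S}w_j|u_j^Tb|\le Wa_S\,\Omega(b),\qquad\sum_{j\in V}\lambda_j^{-1/2}|u_j^Tz|\le|V|\,a_V\,\Omega^*(z).\tag{6}$$

We have $\|u_j\|_q=s_j^\eta$ and $\|u_j\|_{q'}=s_j^{-\eta}$. Hölder's inequality, applied within each support and then across the supports, gives for the $\ell_q$ norm

$$a_S\le W^{-1}\big\|(w_js_j^{-\eta})_{j\in S}\big\|_{q'},\qquad a_V\le|V|^{-1}\big\|(\lambda_j^{-1/2}s_j^{\eta})_{j\in V}\big\|_q.\tag{7}$$

**Lemma 5** *In this setting, let $t_0>0$ and $0<\delta\le1$, and suppose that each of*

$$t_0a_V,\qquad a_S\,E\,\Omega(\hat\beta(t_0)),\qquad|V|^{-1/2},\qquad\big(\max_{S}w_j/W\big)^{1/2}\tag{8}$$

*is at most $\delta$. Then $L_\Omega^-\ge(1-C\delta^{2/3})\min(|V|,\omega^2W)$, where $C$ depends only on $K$.*

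In the last two lemmas, $\Omega$ is any symmetric norm, and $m,M,N$ are any positive integers with $m\le p/16$ and $m\le M,N\le p$.

**Lemma 6** *Let the eigenvalues be as in Lemma 4. Let $S,V$ be disjoint nonempty sets of size at most $m$, with $0<\lambda_j\le m/|S|$ on $S$ and $0<\nu\le\lambda_j\le1/2$ on $V$. Then the matrix in Lemma 4 can be chosen so that, for equal weights on $S$,*

$$a_S\le\frac{3}{\psi(N)\sqrt{|S|}},\qquad a_V\le\frac{3\psi(M)}{\sqrt{\nu|V|}}.$$

**Lemma 7** *There is $a\in(0,1/16]$, depending only on $K$, with the following property. If $k$ is an integer and*

$$k\ge1/a,\qquad2k\le m\le ak\,\psi(N)/\psi(M),\qquad\psi(p)\le\psi(N),$$

*then some correlation matrix has $L\sim k$ and $L_\Omega^-\ge cm$. The constants depend only on $K$.*

### 4.2 Proofs of the main results

**Proof of Lemma 1** Let $r_0$ attain the minimum defining $\Delta(t)$. Put $x=\varepsilon-r_0$, $e=X(\hat\beta-\beta)$ and $e_0=X(b-\beta)$, where $\hat\beta=\hat\beta(t)$. Then $r(t)=r_0+x-e$ and $e-e_0=X(\hat\beta-b)$. By (4) and the choice of $r_0$,

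$$r(t)^T(e-e_0)\ge t\Omega(\hat\beta)-t\Omega(b),\qquad r_0^T(e-e_0)\le\tfrac t2\{\Omega(\hat\beta)+\Omega(b)\}.$$

Subtraction gives $2(e-x)^T(e-e_0)\le3t\Omega(b)-t\Omega(\hat\beta)$. The lemma follows from the identity

$$2(e-x)^T(e-e_0)=\|e\|^2-\|x\|^2-\|e_0\|^2+\|e-x-e_0\|^2.\qquad\square$$

**Proof of Theorem 1** Here $\lambda_j\sim pj^{-\alpha}$, and $T_j\sim pj^{1-\alpha}$ for $1\le j\le p/2$. Put

$$m=\lceil p^\rho\rceil,\qquad k=\big\lceil p^{\alpha/\{\alpha^2+\kappa(\alpha-1)\}}\big\rceil.$$

Then $k\to\infty$, $k=o(m)$, $p^{1/\alpha}=o(m)$ and $m=o(p)$. A comparison of exponents shows that

$$T_k\sim k\lambda_k\sim m,\qquad\sqrt{kT_m}\,(p/m)^{\kappa/2}\sim m.$$

Take $M,N$ from (3), and let $t_0=3\sqrt{T_m}M^{-\eta}$. Then $t_0\sqrt kN^\eta\sim m$. Apply Lemma 1 with $b=P_k\beta$, together with Lemmas 2(b) and 3. For every $D\in\mathcal D_p$ we obtain

$$ER(t_0)\le Cm,\qquad E\|\hat\beta(t_0)\|_q\le Cm/t_0\le C\sqrt k\,N^\eta.\tag{9}$$

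The first inequality is the upper bound.

For the lower bound, let $A$ be a large fixed integer, let $m_1=\lfloor m/A\rfloor$, and take

$$S=\{Ak<j\le2Ak\},\qquad V=\{m_1<j\le2m_1\},\qquad w_j=\lambda_{2Ak},\qquad\nu=\lambda_{2m_1}.$$

With constants that do not depend on $A$,

$$|S|\max_S\lambda_j\le CA^{1-\alpha}m,\qquad\nu|V|\ge cA^{\alpha-1}T_m.$$

Moreover $\max_V\lambda_j\to0$, and only $O(p^{1/\alpha})$ eigenvalues exceed $1/2$. Hence Lemma 6 applies if $A$ is large and $p$ is large in terms of $A$. For the resulting matrix, (9) gives

$$t_0a_V\le CA^{-(\alpha-1)/2},\qquad a_SE\|\hat\beta(t_0)\|_q\le CA^{-1/2}.\tag{10}$$

The other two quantities in (8) tend to zero. Fix $A$ so large that the factor $1-C\delta^{2/3}$ in Lemma 5 is at least $1/2$. Then

$$L_q^-\ge\tfrac12\min(m_1,\omega^2Ak\lambda_{2Ak})\ge cm.\qquad\square$$

**Proof of Theorem 2** Now $\kappa=2\eta>0$ and $1+\kappa=2/q$. Write $\ell=\log p$ and $y=\log\log p$. In both cases only $o(p)$ eigenvalues exceed $1/2$.

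*The case $\alpha=1$.* Here $\gamma=\gamma_p\approx p/\ell$. In (1), the terms with $j\le\gamma$ contribute $O(\gamma)$, and each remaining term is $\omega^2\lambda_j+O(\lambda_j^2)$. Hence $L\approx\omega^2\gamma y$.

Let $k=\lceil\gamma\ell^{-\kappa}\rceil$. Then

$$T_k\approx(1+\kappa)\gamma y,\qquad\sqrt k\,p^\eta\sim\gamma^{1/q}.$$

Apply Lemmas 1, 2(b) and 3 with $m=\lceil\gamma\rceil$, $t=3\sqrt{T_m}\,m^{-\eta}$ and $b=P_k\beta$. Uniformly on $\mathcal D_p$,

$$L_q^+\le5m+\omega^2T_k+C\gamma\sqrt y\approx(1+\kappa)L.$$

For the lower bound, put

$$m_1=\lceil\gamma y^2\rceil,\qquad m_2=\lceil m_1y^{1/\eta}\rceil,\qquad t_0=3\sqrt{T_{m_2}}\,m_2^{-\eta}\sim(\gamma/y)^{1/2}m_1^{-\eta}.$$

With $B=4+1/\eta$, the same three lemmas give, for every $D\in\mathcal D_p$,

$$E\|\hat\beta(t_0)\|_q\le\frac{5m_2+\omega^2T_k}{t_0}+C\sqrt k\,p^\eta\le Cy^B\sqrt k\,p^\eta.\tag{11}$$

Let $V=\{m_1<j\le2m_1\}$, with $s_j=2$ on $V$. Let $k_1=ky^{2B+2}$, and take

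$$S=\{k_1<j\le p/y^2\}\setminus V,\qquad s_j=2\lceil p/(jy^2)\rceil,\qquad w_j=\lambda_j\quad(j\in S).$$

For large $p$ we have $s_j\ge4\lambda_j$ on $S\cup V$, and $\sum s_j=O(p/y)$. So Lemma 4 applies. Also $W\approx(1+\kappa)\gamma y=o(|V|)$.

By (7), $a_V\le Cm_1^\eta\gamma^{-1/2}$, and therefore $t_0a_V=O(y^{-1/2})$. Since $\eta-1=-1/2-1/q'$ and $y^{2\eta}\le y$, (7) also gives

$$a_S\le\frac{C\gamma}{W}\,(p/y^2)^{-\eta}\big\|(j^{\eta-1})_{j>k_1}\big\|_{q'}\le Cp^{-\eta}k_1^{-1/2}.$$

By (11), $a_SE\|\hat\beta(t_0)\|_q=O(1/y)$. Thus all four quantities in (8) tend to zero, and Lemma 5 gives $L_q^-\ge(1-o(1))\,\omega^2W\approx(1+\kappa)L$.

*Exponential decay.* Here $\lambda_j\sim pe^{-\alpha j}$ and $T_j\le Cpe^{-\alpha j}$. Directly from (1), $L=\ell/\alpha+O(1)$. (This has the order found in [1, Theorem 4], but not the leading constant displayed there.)

Let $m=\lceil(1+\kappa)\ell/\alpha\rceil$ and $t=3\sqrt{T_m}\le Cp^{-\eta}$. Lemmas 1, 2(c) and 3, with $b=P_{\lceil\ell/\alpha\rceil}\beta$, give

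$$L_q^+\le m+O(\sqrt\ell)\approx(1+\kappa)L.$$

For the lower bound, let $k=\lfloor(\ell-3y)/\alpha\rfloor$, and choose a constant $j_0$ with $T_{j_0}\le p/16$. Put

$$S=\{k<j\le k+y/\alpha\},\qquad V=\big\{j_0<j\le((1+\kappa)\ell-8y)/\alpha\big\}\setminus S.$$

On $S$ the eigenvalues lie between $c\ell^2$ and $C\ell^3$. There we take $s_j=2\lfloor p/(4|S|)\rfloor$ and $w_j=\min_{i\in S}\lambda_i$. On $V$ we have $\lambda_j\ge cp^{-\kappa}\ell^8$, and we take $s_j=2\lceil2\lambda_j\rceil$. The sizes add up to at most $3p/4+O(\ell)$, so Lemma 4 applies for large $p$. By (7),

$$a_S\le Cp^{-\eta}|S|^{-1/2},\qquad a_V\le\max_V(s_j/\lambda_j)^{1/2}\le Cp^\eta\ell^{-4}.$$

For this matrix the bound of Lemma 3 can be improved, because the leading eigenvectors have geometrically decreasing supports:

$$E\|P_k\beta\|_q\le\omega\sum_{j\le k}\|u_j\|_q\le Cj_0p^\eta+C\sum_{j_0<j\le k}\lambda_j^\eta\le Cp^\eta.$$

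Let $t_0=\ell^3p^{-\eta}$, which exceeds $3\sqrt{T_m}$ for large $p$. Since $T_k\le C\ell^3$, Lemmas 1 and 2(c) give $E\|\hat\beta(t_0)\|_q\le Cp^\eta$. As $|S|\to\infty$, all four quantities in (8) tend to zero. Finally, $W\ge c\ell^2$ and $|V|\approx(1+\kappa)L$. Lemma 5 completes the proof. $\square$

**Proof of Theorem 3** (a) Let $m=\lceil2L^{1-\theta}p^\theta\rceil$. Then $m\ge2L$ and $L(p/m)^{\kappa/2}\le m$. It suffices to show that $L_q^+\le Cm$. If $m>p$, this follows from $ER(0)\le p$, so assume $m\le p$.

Let $k_0=\#\{j:\omega^2\lambda_j\ge1\}$. By (1),

$$k_0+\omega^2T_{k_0}\le2L.\tag{12}$$

In particular $m\ge k_0$ and $T_m\le2K^2L$. Let $k=\#\{j:\omega^2\lambda_j\ge m/L\}$. Then $k\le k_0\le2L$, and

$$\omega^2T_k\le(m/L)(k_0+\omega^2T_{k_0})\le2m.$$

With $M,N$ as in (3), Lemma 3 gives $E\|P_k\beta\|_q\le C\sqrt L\,N^\eta$. For $q>2$ this uses $k^{1/q}\lambda_k^\eta\le CL^{1/q}(m/L)^\eta$. The bound is trivial if $k=0$. Taking $t=3K\sqrt{2L}\,M^{-\eta}$ in Lemmas 1 and 2(b), we get

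$$L_q^+\le7m+CL(p/m)^{\kappa/2}\le Cm.$$

(b) Let $a$ be the constant of Lemma 7, let $m=\lfloor ak^{1-\theta}p^\theta\rfloor$, and take $M,N$ from (3). Then $m\le p/16$, $\psi(p)\le\psi(N)$, and

$$m\le ak(p/m)^{\kappa/2}=ak\,\psi(N)/\psi(M).$$

If $C_0$ is large, then also $k\ge1/a$ and $m\ge2k$. Now apply Lemma 7. $\square$

For the next proof, and for Lemma 6, we record some properties of a symmetric norm. It is monotone in the absolute values of the coordinates. If $I$ is a set of $s$ coordinates, then

$$\sum_{i\in I}|b_i|\le\frac{\sqrt s}{\psi(s)}\,\Omega(b),\qquad\sum_{i\in I}|z_i|\le\sqrt s\,\psi(s)\,\Omega^*(z).\tag{13}$$

The first inequality follows by averaging over permutations of $I$, and the second by duality. Monotonicity and the first inequality imply

$$\sqrt{s/s'}\le\psi(s')/\psi(s)\le\sqrt{s'/s}\qquad(s\le s').\tag{14}$$

**Proof of Theorem 4** Let $k=\lceil1/a\rceil$ and $m=\lfloor\Gamma^{2/3}\rfloor$. By (14), $\Gamma\le\sqrt p$. Hence $2k\le m\le p/16$ if $C_0$ is large.

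Let $N$ maximize and $M$ minimize $\psi$ on $\{m,\dots,p\}$. A maximizer and a minimizer of $\psi$ on $\{1,\dots,p\}$ cannot both be below $m$, since (14) would then give $\Gamma\le\sqrt m$. If one of them is below $m$, moving it to $m$ changes the value of $\psi$ by a factor of at most $\sqrt m$. Therefore

$$\psi(N)/\psi(M)\ge\Gamma/\sqrt m\ge m.$$

Lemma 7 gives a matrix with $L\le C$ and $L_\Omega^-\ge cm$. $\square$

**Proof of Theorem 5** We have $P=P_k$, with $k=k_0$ as in (12). Let $x^2=2\log(ep/L)$ and $t=2x$, and put

$$\mathcal A=\{r:\ |(X_k^Tr)_i|\le xf_i\text{ for all }i\}.$$

The $i$th column of $X_k$ has length at most $f_i$. So $\varepsilon$ violates each constraint with probability at most $e^{-x^2/2}=L/(ep)$. By (G1), $\Pr(\varepsilon\in\mathcal A)\ge\{1-L/(ep)\}^p\ge e^{-L}$. Lemma 2(a) gives $E\Delta(t)\le k+2L$.

By the Cauchy–Schwarz inequality and (12),

$$E\,\Omega(P_k\beta)\le\omega\sqrt{k(T_k+1)}\le CL.$$

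Lemma 1 with $b=P_k\beta$ now gives $ER(t)\le4L+CxL$. $\square$

**Proof of Theorem 6** After normalization, $X=n^{-1/2}ZD_0^{1/2}$. The symbols $\lambda_j,u_j,P_k,T_k$ now refer to $D_0$. With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt p+x$ of $\sqrt n$ [6, Theorem II.13]. Let $\mathcal E$ be the event that those of $n^{-1/2}Z$ lie in $[c_1,3]$, where $c_1=(1-\sqrt{\bar r})/2$. Then $\Pr(\mathcal E^c)\le2e^{-cn}$.

On $\mathcal E$ we have $\|X_j\|_F^2\le\|X(I-P_j)\|_F^2\le9T_j$ for all $j$. Hence, conditionally on $X$, Lemma 2(b) holds with $9T_m$ in place of $T_m$, and the first expectation in Lemma 3 is at most $9\omega^2T_k$. The bound on $E\|P_k\beta\|_q$ does not involve $X$. Thus (9) holds conditionally on $X$, on $\mathcal E$, once $t_0$ is multiplied by 3.

For any $X$, Lemma 1 with $b=0$ and (5) give $E[R(t_0)\mid X]\le p+\omega^2\|X\|_F^2$. Since $E\|X\|_F^4\le3p^2$, the event $\mathcal E^c$ contributes $o(1)$ to the risk. This proves the upper bound.

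For the lower bound, take for $D_0$ the matrix constructed in the proof of Theorem 1. We adapt inequalities (16) and (17) in the proof of Lemma 5 below. On $\mathcal E$,

$$R(t)\ge c_1^2(\hat\beta(t)-\beta)^TD_0(\hat\beta(t)-\beta),$$

so that $R(t)\ge c_1^2\omega^2WF_S$ for all $t\ge t_0$.

Next, let $v_j=\lambda_j^{-1/2}Xu_j=n^{-1/2}Zu_j$. On $\mathcal E$, $\sum_V(v_j^Tx)^2\le9\|x\|^2$ for every $x\in\mathbb R^n$. We can write $v_j^T\varepsilon=n^{-1/2}\|\varepsilon\|z_j$, where the variables $z_j=u_j^TZ^T\varepsilon/\|\varepsilon\|$ are i.i.d. standard normal. Let $\mathcal E'=\mathcal E\cap\{\|\varepsilon\|^2\ge n/4\}$. On this event $R(t)\ge|V|F_V/36$ for all $t\le t_0$, where $F_V$ is defined as in (16) with $2t_0$ in place of $t_0$.

By (10) and the moment calculation in the proof of Lemma 5, the expectation of $(|1-F_S|+|1-F_V|)1_{\mathcal E'}$ can be made arbitrarily small by taking first $A$ and then $p$ large. Also $\Pr(\mathcal E')\to1$. So, for a suitable fixed $A$ and large $p$, with probability at least $1/2$ the event $\mathcal E'$ occurs and $F_S,F_V\ge1/2$. In that case $\inf_tR(t)\ge cm$. $\square$

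### 4.3 Proofs of auxiliary results

**Proof of Lemma 2** (a) Let $r$ be a point of $\mathcal A$ nearest to $\varepsilon$, and let $r_0=(I-\Pi_m)r$. Then $X^Tr_0=X_m^Tr$, so

$$\Delta(t)\le\|\varepsilon-r_0\|^2\le\|\Pi_m\varepsilon\|^2+\|\varepsilon-r\|^2.$$

Take expectations, and use $\operatorname{rank}\Pi_m\le m$ and (G2).

(b) If $T_m=0$, apply (a) with $\mathcal A=\mathbb R^n$. Otherwise put

$$\mathcal A_1=\{r:\|X_m^Tr\|^2\le2T_m\},\qquad\mathcal A_2=\{r:\|X_m^Tr\|_\infty^2\le T_m/m\}.$$

Markov's inequality gives $\Pr(\varepsilon\in\mathcal A_1)\ge1/2$.

A standard normal variable $z$, with density $\phi$, satisfies $\Pr(|z|\le x)\ge e^{-1/x^2}$ for all $x>0$. Indeed, for $x\le1$ the probability is at least $2x\phi(1)\ge x^2/e\ge e^{-1/x^2}$. For $x\ge1$ it is at least $1-2\phi(x)/x\ge1-1/(2x^2)\ge e^{-1/x^2}$.

Apply this to the $p$ slabs that define $\mathcal A_2$. Since $\|X_m\|_F^2\le T_m$, (G1) gives $\Pr(\varepsilon\in\mathcal A_1\cap\mathcal A_2)\ge e^{-m}/2$.

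For $v\in\mathbb R^p$ we have $\|v\|_{q'}\le\|v\|^{1-2\eta}\|v\|_\infty^{2\eta}$ if $q<2$, and $\|v\|_{q'}\le p^{-\eta}\|v\|$ if $q>2$. So on $\mathcal A_1\cap\mathcal A_2$,

$$\|X_m^Tr\|_{q'}\le\sqrt{2T_m}\,M^{-\eta}\le t/2.$$

Part (a) yields $E\Delta(t)\le3m+2\log2\le5m$.

(c) Use $\mathcal A_1$ alone, together with $\|v\|_{q'}\le\|v\|$. $\square$

**Proof of Lemma 3** The identity follows from $E\beta\beta^T=\omega^2I$. For $q<2$, use $\|b\|_q\le p^\eta\|b\|$ and $E\|P_k\beta\|^2=\omega^2k$.

For $q>2$, let $\pi_i=(P_k)_{ii}$, which is also the squared length of the $i$th row of $P_k$. Then $\sum\pi_i=k$. Since $D-\lambda_kP_k$ is nonnegative definite, Condition 3 gives $\pi_i\le1/\lambda_k$. By Rosenthal's inequality [14] and Condition 1, $E|v^T\beta|^q\le C\|v\|^q$ for every $v$. Hence

$$E\|P_k\beta\|_q^q\le C\sum_i\pi_i^{q/2}\le Ck\lambda_k^{1-q/2},$$

and Jensen's inequality finishes the proof. $\square$

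**Proof of Lemma 4** Let $h=\lfloor p/2\rfloor$. Enlarge $J$ to a set $J'$ of size $h$ by adding indices with $\lambda_j\le1/2$. In $\mathbb R^h$, let $x_j$, $j\in J$, be the normalized indicators of disjoint sets of sizes $s_j/2$. Complete them to an orthonormal basis indexed by $J'$, and set

$$H_-=\sum_{j\in J'}\lambda_jx_jx_j^T.$$

The indices in $J$ contribute at most $1/2$ to each diagonal entry of $H_-$, and so do those in $J'\setminus J$. Define $d_i=2-(H_-)_{ii}$ for $i\le h$, and $d_{h+1}=1$ if $p$ is odd. These $p-h$ numbers lie in $[1,2]$, and they have the same sum as the $p-h$ unused eigenvalues.

We claim that the unused eigenvalues majorize $(d_i)$. Suppose that $l$ of them exceed $1/2$. The sum of these $l$ is at least $(p-h)-(p-h)/2\ge p/4\ge2l$. So, for $i\le l$, the $i$ largest have sum at least $2i$, which is at least the sum of any $i$ of the $d$'s. For $i>l$, the $p-h-i$ smallest have sum no greater than that of any $p-h-i$ of the $d$'s. This proves the claim.

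By Horn's theorem [8], a real symmetric matrix with given eigenvalues and diagonal exists whenever the eigenvalues majorize the diagonal. Let $H_+$ be such a matrix, with the unused eigenvalues and diagonal $(d_i)$.

Let $e_i$ denote the coordinate vectors. Define isometries $U_-:\mathbb R^h\to\mathbb R^p$ and $U_+:\mathbb R^{p-h}\to\mathbb R^p$ by $U_\pm e_i=(e_{2i-1}\pm e_{2i})/\sqrt2$ for $i\le h$, and $U_+e_{h+1}=e_p$ if $p$ is odd. Their ranges are orthogonal. The matrix

$$D=U_+H_+U_+^T+U_-H_-U_-^T$$

has the required eigenvalues and unit diagonal. Its eigenvectors $u_j=U_-x_j$, $j\in J$, have the required form. $\square$

**Proof of Lemma 5** For real $x,x'$ and $h>0$,

$$(x-x')^2\ge\min(x^2,h^2)-2h|x'|.\tag{15}$$

To see this, let $\bar x$ be the point of $[-h,h]$ nearest to $x$, and use $(x-x')^2\ge2\bar x(x-x')-\bar x^2$. We take $h=\delta^{-1/3}$.

*Small $t$.* The vectors $v_j=\lambda_j^{-1/2}Xu_j$, $j\in V$, are orthonormal, so the variables $z_j=v_j^T\varepsilon$ are i.i.d. standard normal. For $t\le t_0$, (4) and (6) give $\sum_V|v_j^Tr(t)|\le|V|a_Vt_0$. By (15),

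$$R(t)\ge\sum_V\{z_j-v_j^Tr(t)\}^2\ge|V|F_V,\qquad F_V=\frac1{|V|}\sum_V\min(z_j^2,h^2)-2ht_0a_V.\tag{16}$$

*Large $t$.* The variables $\xi_j=u_j^T\beta/\omega$, $j\in S$, are independent, because the supports are disjoint. They have mean zero, variance one and fourth moment at most $K+3$. We have

$$R(t)\ge\omega^2\sum_Sw_j\{\xi_j-u_j^T\hat\beta(t)/\omega\}^2.$$

For $t\ge t_0$, $\Omega(\hat\beta(t))\le\Omega(\hat\beta(t_0))$. So (6) and (15) give

$$R(t)\ge\omega^2WF_S,\qquad F_S=\frac1W\sum_Sw_j\min(\xi_j^2,h^2)-\frac{2h}{\omega}\,a_S\,\Omega(\hat\beta(t_0)).\tag{17}$$

In each of $F_V$ and $F_S$, the average has mean within $Ch^{-2}$ of 1 and standard deviation at most $C\delta$. The subtracted term has mean at most $Ch\delta$. Hence

$$E|1-F_V|+E|1-F_S|\le C\delta^{2/3}.$$

Since $R(t)\ge0$, inequalities (16) and (17) imply

$$\inf_{t\ge0}R(t)\ge\min(|V|,\omega^2W)\,\big(1-|1-F_V|-|1-F_S|\big).$$

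Taking expectations proves the lemma. $\square$

**Proof of Lemma 6** Let $J=S\cup V$. Use the support size $s=2\lceil\max(2m,N/16)/|S|\rceil$ on $S$, and $s'=2\lceil M/(16|V|)\rceil$ on $V$. Then $s\ge4m/|S|$, $s'\ge2$, and

$$N/8\le s|S|\le N/8+6m,\qquad M/8\le s'|V|\le M/8+2m.$$

The total size is at most $p/4+8m\le p$, so Lemma 4 applies. Applying (13) to the union of the supports over $S$, and then to the union over $V$, gives

$$a_S\le\frac1{\psi(s|S|)\sqrt{|S|}},\qquad a_V\le\frac{\psi(s'|V|)}{\sqrt{\nu|V|}}.$$

The numbers $s|S|$ and $s'|V|$ are within a factor 8 of $N$ and $M$, respectively. The lemma now follows from (14). $\square$

**Proof of Lemma 7** Take $\lambda_1=p-m-k$, a set $S$ of $k$ eigenvalues equal to $m/k$, a set $V$ of $m$ eigenvalues equal to $k/m$, and zero for the rest. By (1), $L\sim k$. Apply Lemma 6 with $w_j=m/k$ and $\nu=k/m$. Then

$$W=|V|=m,\qquad a_S\le\frac3{\psi(N)\sqrt k},\qquad a_V\le\frac{3\psi(M)}{\sqrt k}.$$

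Let $t_0=\sqrt{ak}/\psi(M)$, so that $t_0a_V\le3\sqrt a$.

Since $D$ has unit diagonal and $\lambda_1\ge p/2$, every entry of $u_1$ is at most $\sqrt{2/p}$ in absolute value. Hence $\Omega(u_1)\le\sqrt2\,\psi(p)\le\sqrt2\,\psi(N)$. Also $\operatorname{rank}X\le2m$ and $T_1\le2m$. Lemma 1 with $b=P_1\beta$ and (5) give

$$E\,\Omega(\hat\beta(t_0))\le Cm/t_0+C\psi(N).$$

Consequently,

$$a_S\,E\,\Omega(\hat\beta(t_0))\le\frac{Cm\,\psi(M)}{k\sqrt a\,\psi(N)}+\frac C{\sqrt k}\le C\sqrt a.$$

The other two quantities in (8) are at most $k^{-1/2}\le\sqrt a$. If $a$ is small enough in terms of $K$, Lemma 5 gives $L_\Omega^-\ge\frac12\min(1,\omega^2)\,m$. $\square$
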